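# Gibbs Limits for Random Systems with Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

Moussouris proved that a random system with finitely many states is a limit of Gibbs systems exactly when its probabilities satisfy certain "balanced" product identities. He also showed that the limit can be taken along a line of potentials with integer direction. We prove both statements by one induction on the number of forbidden states. Either a forbidden state can be given a small positive probability without spoiling any identity, or the spoiled identity itself keeps its probability small in the approximation. The only outside fact used is that a linear map on a subspace extends to the whole space. We also recall the argument for positive systems and close with some questions.

## 1. PRELIMINARIES

We use the vocabulary of Moussouris.⁽¹⁾ Let $G$ be a finite graph on a set $Z$ of *sites*. Give each site a nonempty set $\Omega_z$ of values, and let $\Omega=\prod_z\Omega_z$ be the set of *states*. A *random system* is a function $P:\Omega\to[0,\infty)$, not necessarily normalized. It divides $\Omega$ into the *allowed* states $\Omega^+$, where $P>0$, and the *forbidden* states $\Omega^0$.

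Fix a null state $o$, and call a site $z$ *active* in $\omega$ if $\omega_z\ne o_z$. Let $|\omega|$ count the active sites. A *clan* is a set of pairwise adjacent sites, possibly empty. A *clan state* is a state whose active sites form a clan, and $\Lambda$ denotes the set of these. Write $\kappa\preceq\omega$ if $\omega$ agrees with $\kappa$ at every site active in $\kappa$.

Let $\zeta_\omega$ be the vector indexed by $\Lambda$ whose entry at $\kappa$ is 1 if $\kappa\preceq\omega$ and 0 otherwise. A *clan potential* $\varphi:\Lambda\to\mathbb R$ determines the *Gibbs potential*

$$(\zeta\varphi)(\omega)=\zeta_\omega\cdot\varphi=\sum_{\kappa\in\Lambda,\ \kappa\preceq\omega}\varphi(\kappa)$$

and the *Gibbs system* $e^{-\zeta\varphi}$. A pointwise limit of Gibbs systems is a *Gibbs–Markov system*.

Two finite lists of states $(\xi_i)$ and $(\eta_j)$, with repetitions permitted, form a *balanced pair* if

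$$\sum_i\zeta_{\xi_i}=\sum_j\zeta_{\eta_j},$$

that is, if each clan state appears equally often in the two. The corresponding *balanced condition* is

$$\prod_iP(\xi_i)=\prod_jP(\eta_j).\tag{B}$$

Put $\Phi=-\log P$, with $\Phi=\infty$ on forbidden states. Then (B) reads

$$\sum_i\Phi(\xi_i)=\sum_j\Phi(\eta_j).\tag{BΦ}$$

For any $S\subseteq\Omega$, we call a function $\Phi:S\to\mathbb R\cup\{\infty\}$ *balanced* if (BΦ) holds for all balanced pairs drawn from $S$. Restrictions of balanced functions are balanced. Every Gibbs potential is balanced, as one sees by taking the inner product of the defining relation with $\varphi$.

We pause to compare our treatment with earlier ones. Ref. 1 first reviews the theorem of Hammersley and Clifford⁽²⁾ on positive systems. Its main new theorem is that, for finite $\Omega$, the conditions (B) characterize Gibbs–Markov systems. The proof there rests on an appendix of three propositions and two lemmas. These derive a theorem of the alternative from Farkas' theorem, which is quoted, and then pass from real to integer vectors by rational approximation.

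Geiger, Meek, and Sturmfels⁽³⁾ prove the characterization for general toric models, again by quoting Farkas' theorem. The shortest earlier proof we know is that of Rauh, Kahle, and Ay.⁽⁴⁾ It substitutes the theory of faces and relative interiors of polytopes. It also assumes the identities for all real exponents, so further steps are needed to obtain the integer statements of Ref. 1. All three proofs first find a hyperplane exposing the allowed states and then construct the limit from it.

The proof in Section 3 constructs the approximating potentials directly. It uses no separation theorem, polytope theory, compactness, or rational approximation, and the hyperplane comes out as a special case. Two of its ideas have precedents. Moussouris suggests informally that zeros be filled in one at a time, although he needs a separate stage to send the new values back to zero. Also, the choice between discarding an inequality and making it an equation is familiar from inductive proofs of Farkas' theorem, such as those of Gale⁽⁵⁾ and Bartl.⁽⁶⁾ Our contribution is to run such an induction on the system itself, where a failed attempt to fill in a zero supplies the equation needed to continue.

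Theorems 1–4 are numbered as in Ref. 1.

## 2. GIBBS–MARKOV EQUIVALENCE FOR POSITIVE SYSTEMS

This section is included for completeness and is not needed in Section 3. We claim no novelty for it: it condenses the reduction to clan states in Ref. 1, and the explicit formula is Grimmett's.⁽⁷⁾ The sets $\Omega_z$ may be arbitrary here.

Split $Z$ into three parts $A,C,B$ with no edge between $A$ and $B$, and write a state as $\alpha\sigma\beta$ according to its values on them. A system is *Markovian* if, for all such splittings and values,

$$P(\alpha\sigma\beta)\,P(\alpha'\sigma\beta')=P(\alpha\sigma\beta')\,P(\alpha'\sigma\beta).\tag{M}$$

**Theorem 1.** Gibbs systems satisfy (M).

*Proof.* A clan misses $A$ or misses $B$. In the first case, exchanging $\alpha$ and $\alpha'$ does not affect the appearances of a clan state on it. In the second case, exchanging $\beta$ and $\beta'$ does not. Either exchange turns one side of (M) into the other, so (M) is a balanced condition. ∎

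**Theorem 2.** A strictly positive Markovian system $P=e^{-\Phi}$ is a Gibbs system. Its clan potential is unique and is given by

$$\varphi(\kappa)=\sum_{\kappa'\preceq\kappa}(-1)^{|\kappa|-|\kappa'|}\Phi(\kappa').$$

*Proof.* The equations $\zeta\varphi=\Phi$ on $\Lambda$ determine $\varphi(\kappa)$ recursively in $|\kappa|$. The states below $\kappa$ correspond to the subsets of its active sites, so inclusion–exclusion gives the displayed solution.

The difference $D=\Phi-\zeta\varphi$ vanishes on $\Lambda$ and, by Theorem 1, satisfies the additive form of (M). Any $\omega\notin\Lambda$ has two nonadjacent active sites $x,y$. With superscripts marking sites reset to their null values,

$$D(\omega)=D(\omega^x)+D(\omega^y)-D(\omega^{xy}).$$

Induction on $|\omega|$ gives $D=0$. ∎

## 3. SYSTEMS WITH CONSTRAINTS

We now let $P$ have zeros. One direction is immediate, as in Ref. 1.

**Theorem 3.** Every Gibbs–Markov system satisfies (B).

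*Proof.* Gibbs systems satisfy (B), and an identity between finite products passes to pointwise limits. ∎

The idea of the converse is visible with two nonadjacent binary sites, where

$$P(11)P(00)=P(01)P(10).$$

Suppose that $P(00)=1$ and the other three states are forbidden. This equation prevents us from raising $P(11)$ alone to a small positive value. But it also forces any Gibbs system that approximates $P$ on the other three states to be small at $11$. So we may disregard $11$. Nothing then prevents us from giving $01$ and $10$ the value $\varepsilon$, and the value $\varepsilon^2$ at $11$ follows by itself. These two moves suffice in general.

**Lemma.** Let $\Omega$ be finite, let $S\subseteq\Omega$, and let $F$ be $\mathbb Q$ or $\mathbb R$. Suppose that $\Phi:S\to F\cup\{\infty\}$ is balanced. Then for every integer $M$ there is a clan potential $\varphi:\Lambda\to F$ such that, on $S$,

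$$\zeta\varphi=\Phi\ \text{ where }\Phi<\infty,\qquad \zeta\varphi\ge M\ \text{ where }\Phi=\infty.$$

*Proof.* We induct on the number of states at which $\Phi=\infty$, for all $S$ and $M$ at once.

Suppose there are none. A rational relation $\sum_{\omega\in S}c_\omega\zeta_\omega=0$ becomes a balanced pair when we clear denominators and move the negative terms across. Hence it implies $\sum c_\omega\Phi(\omega)=0$. So $\zeta_\omega\mapsto\Phi(\omega)$ defines a $\mathbb Q$-linear map from the rational span of these vectors to $F$. Extend it to $\mathbb Q^\Lambda$, and let $\varphi(\kappa)$ be its value on the unit vector at $\kappa$.

Otherwise, choose $\omega$ with $\Phi(\omega)=\infty$. Let $\Phi'$ be $\Phi$ with this one value lowered to $M$.

(a) *If $\Phi'$ is balanced,* the inductive hypothesis for $\Phi'$ and $M$ gives the required potential.

(b) *If $\Phi'$ is not balanced,* take a balanced pair on which it violates (BΦ). Since $\Phi'(\omega)$ is finite, canceling copies of $\omega$ common to the two lists preserves the violation. Some copy remains, because $\Phi$ is balanced. The pair therefore has the form

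$$k\zeta_\omega+\sum_i\zeta_{\xi_i}=\sum_j\zeta_{\eta_j},\qquad k\ge1,\quad \xi_i,\eta_j\in S\setminus\{\omega\}.\tag{1}$$

Put $a=\sum_i\Phi(\xi_i)$ and $b=\sum_j\Phi(\eta_j)$. The condition holds for $\Phi$, so $b=\infty$. It fails for $\Phi'$, so $a<\infty$.

Apply the inductive hypothesis to the restriction of $\Phi$ to $S\setminus\{\omega\}$, with an integer $N\ge M$ in place of $M$. The resulting potential $\varphi_N$ meets our requirements everywhere except possibly at $\omega$. There, (1) gives

$$k\,(\zeta\varphi_N)(\omega)=\sum_j(\zeta\varphi_N)(\eta_j)-a.$$

Each term of the sum either equals the finite constant $\Phi(\eta_j)$ or is at least $N$. Since $b=\infty$, at least one term is of the second kind. Hence $(\zeta\varphi_N)(\omega)\ge M$ for large $N$. ∎

Taking $\Phi=-\log P$ and letting $M\to\infty$ already exhibits any $P$ satisfying (B) as a limit of Gibbs systems. The rational case of the lemma puts the limit in Moussouris' sharper form.

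**Theorem 4.** If $\Omega$ is finite and $P$ satisfies all the conditions (B), then $P$ is a Gibbs–Markov system. More precisely, there are a real clan potential $\varphi^+$ and an integer clan potential $n^0$ such that

$$P=\lim_{\rho\to\infty}\exp\left[-\zeta(\varphi^++\rho n^0)\right].\tag{2}$$

*Proof.* The lemma for $-\log P$, with $F=\mathbb R$ and any $M$, gives $\varphi^+$ with $\zeta\varphi^+=-\log P$ on $\Omega^+$.

By (B), one list of a balanced pair contains a forbidden state exactly when the other does. So the function equal to $0$ on $\Omega^+$ and $\infty$ on $\Omega^0$ is also balanced. Apply the lemma to it with $F=\mathbb Q$ and $M=1$, and clear denominators. We obtain an integer potential $n^0$ with $\zeta n^0=0$ on $\Omega^+$ and $\zeta n^0\ge1$ on $\Omega^0$.

The exponential in (2) now equals $P$ on $\Omega^+$ for every $\rho$, and it tends to zero on $\Omega^0$. ∎

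Theorems 3 and 4 together give the full characterization.

**Corollary.** For finite $\Omega$, the following are equivalent: $P$ is a Gibbs–Markov system; $P$ satisfies (B); $P$ has the form (2) with $n^0$ integral.

If $P$ has total mass 1, the masses of the approximating systems tend to 1. Normalizing them changes only the potential at $o$ and leaves the limit unchanged.

This section has used nothing about the vectors $\zeta_\omega$ beyond their having integer entries. It therefore also proves the limit theorem for general toric models in Ref. 3 (Theorem 3.2 there).

## 4. SUGGESTIONS FOR FURTHER WORK

The induction counts only forbidden states. Its first step works for infinite $\Omega$ if we replace $\mathbb Q^\Lambda$ by the space of finitely supported rational vectors and extend the linear map using a Hamel basis. So Theorem 4 holds for arbitrary sets $\Omega_z$, with pointwise convergence of unnormalized systems, provided that $\Omega^0$ is finite. Which infinite sets of forbidden states still permit a representation (2)?

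The proof does not say how to decide efficiently between cases (a) and (b). Nor does it try to keep the entries of $n^0$ small, since each use of (b) may raise the threshold. For which graphs can the forbidden states be ordered so that only short relations (1) arise? Such an ordering might give useful bounds on the integer potentials needed to enforce a given set of constraints.
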